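# Set-Membership Filtering with Finite Memory: Monotone Parameter Error and Summable Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Whenever the feasibility set is nonempty, the set-membership normalized LMS (SM-NLMS) algorithm has nonincreasing parameter error and updates that tend to zero. Under the same hypothesis, the second property is strengthened here to summability without giving up the first. The estimate is projected onto the current constraint set intersected with a bounded number of stored half-spaces. With $D$ real parameters and exact arithmetic, $50D^2$ half-spaces bound the sum of all update magnitudes by $D^{O(D)}$ times the initial distance from the feasibility set, for every data sequence. In particular, the estimate converges. A larger finite memory lowers the factor to $136D^{3/2}4^D$. For filters with at least two taps, no deterministic projection rule with fewer than $D-1$ half-spaces has summable updates on all data. No deterministic algorithm with monotone error that asymptotically meets the error bound has a worst-case factor below $2^{D-1}$.

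## I. INTRODUCTION

Set-membership filtering (SMF) seeks a filter whose output error stays within a prescribed bound. Gollamudi, Nagaraj, Kapoor, and Huang [1] introduced the framework together with the SM-NLMS algorithm. They proved that the estimate never moves away from any feasible point [1, Th. 2]. They also proved that the updates tend to zero and that, for bounded inputs, the error bound is met asymptotically [1, Th. 3]. No persistence of excitation is needed.

These guarantees leave room for an estimate that drifts forever. The argument of [1] and later analyses of this type [2], [3] give only square-summable updates. Stronger conclusions are known when the feasibility set has an interior point (Raik's theorem, see [4, Fact 1]), or when the data are independent and identically distributed [5].

For arbitrary data, the closest earlier result is due to Argue *et al.* [7, Th. 1.3]. Using the length bound of Manselli and Pucci [6] for self-contracted curves, they showed that projection onto the intersection of *all* past constraints has total movement $O(D^{(D+1)/2})$ times the initial distance. Bounds exponential in $D$, due to Angel, Bubeck, and Nazarov, are announced in the same paper. That method has monotone error, but its memory grows without bound. The centroid algorithm of [7] and memory-limited cutting-plane methods [8] do not impose monotonicity.

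This letter shows that monotone error, summable updates, and a memory polynomial in the filter length can be had together, with no condition beyond feasibility. To my knowledge, this was not known for any memory bound depending only on the filter length. The recursion must change for this to hold, since SM-NLMS itself does not have summable updates. The price is a convex program at each updating instant.

Several ingredients are borrowed. Reusing constraints is the idea behind [9] and [10], and merging them with nonnegative weights is familiar from bounding-ellipsoid and bundle methods. Measuring progress by thin directions appears in [7]. The mean-width argument comes from [6], and approximately self-contracted curves were studied in [11]. The new elements are the two memory rules and their analysis.

Section II formulates projection with memory. Section III gives the two rules and the convergence theorems. Section IV gives lower bounds on memory and on total movement.

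## II. SET-MEMBERSHIP FILTERING WITH MEMORY

Let the parameter vector have $N$ real or complex entries. The parameter space is identified with $\mathbb R^D$, where $D=N$ or $D=2N$, with inner product $\langle y,z\rangle=\mathrm{Re}(y^Hz)$. For an error bound $\gamma>0$ and data $(x_n,d_n)$ with $x_n\ne0$, the constraint and membership sets are

$$H_n=\{\theta:|d_n-\theta^Tx_n|\le\gamma\},\qquad \Psi_n=H_1\cap\dots\cap H_n. \tag{1}$$

The feasibility set $\Theta$ consists of the vectors that meet the bound on the whole model space, so $\Theta\subset\Psi_n$. As in [1], $\Theta$ is assumed nonempty. Fix $\sigma_0\ge\mathrm{dist}(\theta_0,\Theta)$, and write

$$\delta_n=d_n-\theta_{n-1}^Tx_n,\qquad s_n=\|\theta_n-\theta_{n-1}\|.$$

All algorithms are deterministic and use exact arithmetic.

*Formulation 1—Projection with Memory:* Start with $P_0=\mathbb R^D$. Let $\theta_n$ be the point of $H_n\cap P_{n-1}$ nearest to $\theta_{n-1}$. A memory rule then forms $P_n$, an intersection of finitely many half-spaces. The set $P_n$ is *valid* if it contains $\Psi_n$ and $\theta_n$.

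The choice $P_n=\mathbb R^D$ is SM-NLMS. With any valid memory, an update occurs exactly when $|\delta_n|>\gamma$, so the linear-cost update test is retained. The guarantees of [1] are retained too.

*Theorem 1:* If $P_0,\dots,P_{n-1}$ are valid, then for every $y\in\Psi_n$,

$$\langle\theta_n-\theta_{n-1},y-\theta_n\rangle\ge0,\qquad \|\theta_n-y\|^2\le\|\theta_{n-1}-y\|^2-s_n^2. \tag{2}$$

Moreover,

$$s_n\ge(|\delta_n|-\gamma)_+/\|x_n\|. \tag{3}$$

*Proof:* The closed convex set $H_n\cap P_{n-1}$ contains $\Psi_n$. The first inequality in (2) is the optimality condition for projection onto it, and the second follows by expanding the square. The right side of (3) is the distance from $\theta_{n-1}$ to $H_n$. ∎

In particular, the spheroid with center $\theta_n$ and squared radius $\sigma_0^2-\sum_{k\le n}s_k^2$ contains every feasible point of the initial spheroid. Any two estimates are within $2\sigma_0$ of each other. Finally, if $p$ is an earlier estimate than $q$, then

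$$\|y-q\|\le\|y-p\|\quad\text{for all }y\text{ in the current membership set}. \tag{4}$$

## III. ALGORITHMS WITH SUMMABLE UPDATES

### A. Multilevel Memory

A *summary* is a pair $Z=(F,m)$ of affine maps $F:\mathbb R^D\to\mathbb R^D$ and $m:\mathbb R^D\to\mathbb R$, where the linear part $A$ of $F$ is symmetric positive semidefinite. Its *region* is

$$\mathcal R(Z)=\{y:\|F(y)\|_\infty\le m(y)\},$$

an intersection of $2D$ half-spaces. Summaries are added and scaled componentwise. A point lying in the regions of several summaries lies in the region of any nonnegative combination of them.

If $y,y'\in\mathcal R(Z)$ are distinct and $u=(y'-y)/\|y'-y\|$, then

$$u^TAu\le\|u\|_1\|Au\|_\infty\le\sqrt D\,\frac{m(y)+m(y')}{\|y'-y\|}. \tag{5}$$

For $p\ne q$, put $u=(q-p)/\|q-p\|$ and $\ell(y)=\langle u,y-(p+q)/2\rangle$. The *chord summary* $C_{p,q}=(\ell u,\ell)$ has matrix $uu^T$. Its region is $\{\ell\ge0\}$, the half-space in (4).

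*Formulation 2—Multilevel Memory:* Let $J=10D$ and $G=210D^{3/2}$. Each level $j=1,\dots,J$ keeps an anchor $p_j$, a far point $f_j$, a weight $T_j$, and summaries $Y_j,Z_j$. To *reset* a level is to set $p_j$ and $f_j$ to the current estimate and $T_j,Y_j,Z_j$ to zero. All levels are reset at time zero. The stored set is

$$P_n=\bigcap_{j=1}^J\Big(\mathcal R(Y_j)\cap\mathcal R(Z_j)\cap\{y:\|y-f_j\|\le\|y-p_j\|\}\Big). \tag{6}$$

The memory changes only at updating instants, as follows.

1. For each $j$, set $f_j=\theta_n$ if $\|\theta_n-p_j\|>\|f_j-p_j\|$.
2. Pass the triple $(\theta_{n-1},\theta_n,0)$ to level 1.
3. When level $j$ receives $(p,\theta_n,Z)$, put $w=\|\theta_n-p\|$ and perform, in this order,
$$Y_j\leftarrow Y_j+w\,(Z_j+C_{p,\theta_n}),\qquad Z_j\leftarrow Z,\qquad T_j\leftarrow T_j+w.$$
If now $T_j\ge G\|\theta_n-p_j\|$, the level emits $(p_j,\theta_n,Y_j/T_j)$ and is reset. For $j<J$, the emitted triple goes to level $j+1$.

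The set (6) uses at most $J(4D+1)\le50D^2$ half-spaces, and the state consists of $O(D^3)$ real numbers. The rule does not need to know $\sigma_0$.

A *level-$j$ block* is the run of estimates between consecutive resets of level $j$. Its summary is the one emitted at its end. A level-0 block is a single update, with summary zero. For $j\ge1$, each level-$j$ block is a concatenation of level-$(j-1)$ blocks.

A block ends when the path has wandered far relative to its net displacement. Its summary then confines later estimates in some directions. The proof shows that each level gains a fixed fraction of a new direction, so the top level can never finish.

*Lemma 1:* Every $P_n$ is valid. A block from $p$ to $q=\theta_n$ has $p\ne q$, and the region of its summary contains $\Psi_n$ and $q$. Every estimate $z$ in the block satisfies

$$\|z-p\|\le2\|q-p\|. \tag{7}$$

*Proof:* Use induction on $n$, and on $j$ within each instant. Each previously stored set contains $\Psi_n$, and contains $\theta_n$ by Formulation 1. Each new chord region or far-point half-space contains $\theta_n$ trivially and contains $\Psi_n$ by (4). Both containments pass to nonnegative combinations.

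The far-point half-space contains $\theta_n$, so

$$\|f_j-p_j\|\le\|f_j-\theta_n\|+\|\theta_n-p_j\|\le2\|\theta_n-p_j\|.$$

Since $f_j$ is the estimate farthest from the anchor, (7) follows. A block contains an update, so (7) forces $p\ne q$. The claims are immediate at level 0. ∎

For a positive semidefinite matrix $A$, define

$$\varphi(A)=D-\mathrm{tr}(I+A)^{-1}.$$

This function is concave and nondecreasing in the semidefinite order, and $0\le\varphi<D$. For a unit vector $u$,

$$u^TAu\le1\quad\Longrightarrow\quad\varphi(A+uu^T)\ge\varphi(A)+\tfrac16. \tag{8}$$

Indeed, let $Q=(I+A)^{-1}$ and $t=u^TQu$. Cauchy–Schwarz gives $t\ge1/(1+u^TAu)\ge\frac12$ and $u^TQ^2u\ge t^2$. By the Sherman–Morrison formula, the increase in $\varphi$ is $u^TQ^2u/(1+t)\ge t^2/(1+t)\ge\frac16$.

*Lemma 2:* Let $W$ be a level-$j$ block, $0\le j\le J$, whose summary $(F,m)$ has matrix $A$. Then

$$m(y)\le\frac jG\max_{z\in W}\|y-z\|\quad\text{for all }y, \tag{9}$$

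$$\varphi(A)\ge j/10. \tag{10}$$

*Proof:* Both claims hold at level 0. Let $j\ge1$, and let $W$ consist of the level-$(j-1)$ blocks $W_1,\dots,W_r$. Suppose $W_i$ runs from $q_{i-1}$ to $q_i$ and has summary $(F_i,m_i)$ with matrix $A_i$. Put

$$a_i=\|q_i-q_{i-1}\|,\quad a=\|q_r-q_0\|,\quad T=\sum_i a_i,\quad w_i=a_i/T.$$

Let $u_i$ and $\ell_i$ be the direction and the affine function of the $i$th chord. With $m_0=0$ and $A_0=0$, step 3 gives $T\ge Ga$ and

$$m=\sum_iw_i(m_{i-1}+\ell_i),\qquad A=\sum_iw_i(A_{i-1}+u_iu_i^T). \tag{11}$$

Since $2a_i\ell_i(y)=\|y-q_{i-1}\|^2-\|y-q_i\|^2$, the chord terms telescope:

$$\sum_iw_i\ell_i(y)=\frac1T\Big\langle q_r-q_0,\;y-\frac{q_0+q_r}2\Big\rangle\le\frac1G\max_{z\in W}\|y-z\|.$$

Adding the inductive bounds on the $m_{i-1}$ proves (9).

Call an index $i\ge2$ *good* if $a_{i-1}\le3a_i$. The other indices $i\ge2$ have total weight at most $\frac13$. By (7), $w_1\le2a/T\le2/G$. The good indices have total weight at least $\frac23-w_1$.

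Fix a good $i$. The region of $(F_{i-1},m_{i-1})$ contains $q_{i-1}$ by Lemma 1. It also contains $q_i$, because this summary was stored as $Z_j$ while $W_i$ was traversed.

By (7), every estimate in $W_{i-1}$ is within $3a_{i-1}\le9a_i$ of $q_{i-1}$, and hence within $10a_i$ of $q_i$. Applying (5), and (9) at level $j-1$, gives

$$u_i^TA_{i-1}u_i\le19\sqrt D\,(j-1)/G\le1.$$

Now (8), (11), and the concavity and monotonicity of $\varphi$ yield

$$\varphi(A)\ge(1-w_1)\frac{j-1}{10}+\frac16\Big(\frac23-w_1\Big)\ge\frac j{10}+\frac1{90}-\frac2G\Big(D+\frac16\Big).$$

Since $G\ge180D+30$, this proves (10). ∎

The main result follows. It replaces each limit in [1, Th. 3] by a bound on a sum.

*Theorem 2:* For every data sequence with nonempty feasibility set, the multilevel algorithm satisfies (2) and

$$\sum_{n\ge1}s_n\le\Lambda\sigma_0,\qquad\Lambda=(423D^{3/2})^{10D}. \tag{12}$$

In particular, $\theta_n$ converges to a limit $\theta_\infty$. If also $\|x_n\|\le B$, then

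$$\sum_{n\ge1}(|\delta_n|-\gamma)_+\le B\Lambda\sigma_0,\qquad \limsup_{n\to\infty}|d_n-\theta_\infty^Tx_n|\le\gamma. \tag{13}$$

*Proof:* Lemma 1 and Theorem 1 give (2). Level $J$ never emits, since (10) would then give $\varphi(A)\ge D$.

Consider a block at level $j\ge1$, in the notation of Lemma 2. The test in step 3 failed before the last sub-block arrived. Together with (7), this gives

$$T-a_r\le G\|q_{r-1}-q_0\|\le2Ga,\qquad a_r\le3a.$$

Hence $T\le(2G+3)a$. The weight held by a level between emissions is at most $2G\sigma_0$, again because the test has failed.

Fix a time $n$, and let $L_j$ be the sum of the end-to-end distances of the level-$j$ blocks completed by then. We have shown that

$$L_{j-1}\le(2G+3)L_j+2G\sigma_0,\qquad L_J=0.$$

Therefore

$$\sum_{k\le n}s_k=L_0\le(2G+3)^J\sigma_0,$$

which proves (12). The first part of (13) follows from (3). The second follows from $|d_n-\theta_\infty^Tx_n|\le|\delta_n|+B\|\theta_\infty-\theta_{n-1}\|$. ∎

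Thus at most $B\Lambda\sigma_0/\eta$ samples exceed the error bound by $\eta$ or more. Square-summability gives the count $B^2\sigma_0^2/\eta^2$, which remains valid here by (2) and (3).

### B. Directional Memory

The constant in (12) is larger than the full-memory constant of [7]. A second rule reaches exponential order in $D$, at the cost of a much larger finite memory.

*Formulation 3—Directional Memory:* Let $\Lambda'=68D^{3/2}4^D$ and $\varepsilon=1/(72D^2\Lambda'^2)$. Using an $\varepsilon/2$-net, partition the unit sphere into at most $(1+4/\varepsilon)^D=2^{O(D^2)}$ cells of diameter at most $\varepsilon$. At an update with direction $v_n=(\theta_n-\theta_{n-1})/s_n$, store the half-space

$$\{y:\langle v_n,y-\theta_n\rangle\ge0\}$$

in the cell of $v_n$, replacing the one held there.

This memory is valid by (2). The analysis uses a perturbed form of a known solid-angle estimate. Sharper estimates for the unperturbed cones are given in [12].

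*Lemma 3:* Let $V$ be a finite nonempty set of unit vectors with pairwise inner products at least $-\eta$, where $\eta=1/(8D^2)$. For a standard Gaussian vector $g$,

$$\Pr\Big\{\langle g,\nu\rangle\ge\frac1{2D}\ \text{ for all }\nu\in V\Big\}\ge\frac{4^{-D}}{17}.$$

*Proof:* Let $w=\sum c_\nu\nu$ be the point of least norm in the convex hull of $V$. Since $t\ge t^2-2\eta$ on $[-\eta,1]$,

$$\|w\|^2\ge\Big\|\sum c_\nu\nu\nu^T\Big\|_F^2-2\eta\ge\frac1D-2\eta\ge\frac1{2D}.$$

Hence $e=w/\|w\|$ satisfies $\langle e,\nu\rangle\ge1/\sqrt{2D}$ on $V$. The vectors $\tilde\nu=\nu+\eta\sqrt{D/2}\,e$ therefore have nonnegative pairwise inner products.

Let $K=\{y:\langle y,\tilde\nu\rangle\ge0\text{ for all }\nu\}$. Its polar cone is generated by the vectors $-\tilde\nu$, so it lies in $-K$. Let $K_1$ be the intersection of $K$ with the unit ball. Orthogonal decomposition along $K$ and its polar shows that $K_1-K_1$ contains the unit ball. The Rogers–Shephard inequality [13],

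$$\mathrm{vol}(K_1-K_1)\le\tbinom{2D}{D}\,\mathrm{vol}(K_1),$$

then gives $\Pr\{g\in K\}\ge4^{-D}$.

The norm and direction of $g$ are independent. By Markov's inequality, the set $E=\{y\in K:\|y\|\le2\sqrt D\}$ has probability at least $\frac34 4^{-D}$. Translating $E$ by $e/\sqrt D$ multiplies the Gaussian density by at least $\exp(-5/2)$. For $y\in E$,

$$\langle y+e/\sqrt D,\nu\rangle\ge\frac1{\sqrt2\,D}-\sqrt2\,\eta D\ge\frac1{2D}.$$

Finally, $\frac34\exp(-5/2)>\frac1{17}$. ∎

*Theorem 3:* For the directional algorithm, all conclusions of Theorem 2 hold with $\Lambda$ replaced by $2\Lambda'=136D^{3/2}4^D$.

*Proof:* Delete the instants without an update, and put

$$L(k,n)=\sum_{k<i\le n}s_i,\qquad R(k,n)=\max_{k\le i\le n}\|\theta_i-\theta_n\|.$$

For $1\le k\le n$, list the updates $k=k_0<\dots<k_r\le n$ whose directions lie in the cell of $v_k$, and set $k_{r+1}=n$. The storage rule gives $\langle v_{k_i},\theta_{k_{i+1}}-\theta_{k_i}\rangle\ge0$. Replacing each $v_{k_i}$ by $v_k$ and summing gives

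$$\langle v_k,\theta_n-\theta_k\rangle\ge-\varepsilon L(k,n). \tag{14}$$

We prove $L(k,n)\le\Lambda'R(k,n)$ by induction on $n-k$, the case $n=k$ being trivial. Since $s_{k+1}\le2R(k,n)$, the inductive hypothesis implies $L(i,t)\le2\Lambda'R(i,t)$ for all $k\le i\le t\le n$.

For $k\le i\le l\le t\le n$, (14) yields

$$\|\theta_i-\theta_t\|^2-\|\theta_l-\theta_t\|^2=\sum_{h=i+1}^l\big(s_h^2+2s_h\langle v_h,\theta_t-\theta_h\rangle\big)\ge-2\varepsilon L(i,l)L(i,t). \tag{15}$$

Thus $R(i,t)^2\le\|\theta_i-\theta_t\|^2+8\varepsilon\Lambda'^2R(i,t)^2$. As $8\varepsilon\Lambda'^2\le\frac19$, it follows that

$$L(i,t)\le3\Lambda'\|\theta_t-\theta_i\|. \tag{16}$$

By (15) and (16),

$$\langle\theta_l-\theta_i,\theta_t-\theta_i\rangle\ge-9\varepsilon\Lambda'^2\|\theta_l-\theta_i\|\,\|\theta_t-\theta_i\|.$$

Since $9\varepsilon\Lambda'^2=1/(8D^2)$, the unit vectors from $\theta_i$ toward $\theta_{i+1},\dots,\theta_n$ satisfy the hypothesis of Lemma 3. For $t>i$, (14) and (16) also give

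$$\|\theta_t-\theta_i\|\ge s_{i+1}-3\varepsilon\Lambda'\|\theta_t-\theta_i\|,$$

so $\|\theta_t-\theta_i\|\ge s_{i+1}/2$.

Set $U_i=\mathbb E\max_{i\le t\le n}\langle g,\theta_n-\theta_t\rangle$. Then $U_n=0$ and $U_k\le\sqrt D\,R(k,n)$. By Lemma 3,

$$U_i-U_{i+1}=\mathbb E\Big(\min_{i<t\le n}\langle g,\theta_t-\theta_i\rangle\Big)_+\ge\frac{s_{i+1}}{68D\,4^D}.$$

Summing over $i$ completes the induction. Since $R(0,n)\le2\sigma_0$, the bound on $\sum s_n$ follows. The remaining conclusions follow as in Theorem 2. ∎

## IV. LIMITS ON MEMORY AND MOVEMENT

The first result shows that the memory must grow with the filter length. It also shows that square-summability cannot be improved to any smaller exponent for SM-NLMS.

*Theorem 4:* Let $N\ge2$ and $\sigma_0>0$. Consider Formulation 1 with any valid rule that stores at most $D-2$ half-spaces. There are data with $\|x_n\|=1$ and $\mathrm{dist}(\theta_0,\Theta)\le\sigma_0$ for which $s_n=|\delta_n|-\gamma$ and

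$$\sum_n s_n^\kappa=\infty\quad\text{for every }0<\kappa<2.$$

For SM-NLMS, the data can be chosen so that $\theta_n$ does not converge.

*Proof:* Choose $\theta^*$ so that $e_0=\theta_0-\theta^*$ is a real vector of norm $\sigma_0$. Write $e_n=\theta_n-\theta^*$ and $\beta_n=1/(\sqrt{n+1}\,\ln(n+2))$.

The space $\{u:u^He_{n-1}=0\}$ has real dimension at least $\max(1,D-2)$. It therefore contains a unit vector $u$ having nonnegative inner product with every inward normal of $P_{n-1}$: make all but one of these products vanish, and then choose the sign. Put

$$v=-\sin\beta_n\,\frac{e_{n-1}}{\|e_{n-1}\|}+\cos\beta_n\,u,\qquad x_n=\bar v,\qquad d_n=x_n^T\theta^*+\gamma.$$

Then $\theta^*\in H_n$ and $\delta_n=\gamma+\|e_{n-1}\|\sin\beta_n$. The projection of $\theta_{n-1}$ onto $H_n$ is

$$\theta^*+\cos^2\!\beta_n\,e_{n-1}+\|e_{n-1}\|\sin\beta_n\cos\beta_n\,u.$$

This point lies in $P_{n-1}$, by convexity and the choice of $u$. Hence it equals $\theta_n$, and

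$$s_n=\|e_{n-1}\|\sin\beta_n,\qquad\|e_n\|=\|e_{n-1}\|\cos\beta_n.$$

Since $\sum\beta_n^2<\infty$, the norms $\|e_n\|$ stay bounded away from zero. Since $\sum\beta_n^\kappa=\infty$ for $\kappa<2$, the first claim follows, with the presented data as the model space.

For SM-NLMS, choose $u$ in a fixed real plane, always turning in the same sense. The estimate then circles $\theta^*$ indefinitely. ∎

The next result shows that exponential dependence on $D$ is forced by monotonicity, whatever the memory. Exponentially long self-contracted curves were announced in [7], and I recall informal reports of the base 2. The curve below is included for completeness and is not claimed as new. The second half of the proof transfers its length to every monotone algorithm.

*Theorem 5:* Suppose a deterministic causal algorithm has the following properties on all feasible data.

- It satisfies $\|\theta_n-y\|\le\|\theta_{n-1}-y\|$ for every $y\in\Psi_n$.
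- It satisfies $\limsup|\delta_n|\le\gamma$ whenever the inputs are bounded.

Then for every $\sigma_0>0$ and $\lambda<2^{D-1}$, there are bounded data with $\mathrm{dist}(\theta_0,\Theta)\le\sigma_0$ and $\sum s_n>\lambda\sigma_0$.

*Proof:* We first construct a unit-speed $C^1$ curve $\Gamma:[0,L]\to\mathbb R^D$ with $L>\lambda\|\Gamma(L)-\Gamma(0)\|$ and, for some $c>0$,

$$\langle\Gamma'(s),\Gamma(t)-\Gamma(s)\rangle\ge c\,(t-s)\qquad(s\le t). \tag{17}$$

Join the planar cycloid arcs

$$\Big(\frac k2+\frac{\sin^2\phi}2,\ (-1)^k\Big(\frac\phi2+\frac{\sin2\phi}4-\frac\pi8\Big)\Big),\qquad0\le\phi\le\frac\pi2,\quad k\in\mathbb Z.$$

Each has length 1 and horizontal extent $\frac12$. At parameter $\phi$ on an even arc, the unit tangent is $\tau=(\sin\phi,\cos\phi)$. The coordinate along $\tau$ is nondecreasing on even arcs. On the next odd arc it is least at parameter $\pi/2-\phi$. There the displacement from the original point is $(\cos^2\phi,-\sin\phi\cos\phi)$, which is orthogonal to $\tau$. Later odd arcs are translates to the right. By symmetry, every point of the path lies on the forward side of each earlier normal line.

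Parametrize arc $k$ by $u\in[k,k+1]$, with $\phi=\frac\pi2\sin^2(\pi(u-k)/2)$. The resulting path $(\xi(u),\zeta(u))$ is $C^1$. Replace $\xi$ by $X=\xi+\epsilon u$, where $\epsilon>0$. Since $\xi'\ge0$, for $w\ge u$ we get

$$X'(u)(X(w)-X(u))+\zeta'(u)(\zeta(w)-\zeta(u))\ge\epsilon\,(X(w)-X(u)).$$

The path is now the graph of a periodic $C^1$ function $f$. The mean of $\sqrt{1+f'^2}$ is at least $1/(\frac12+\epsilon)$. Dividing the last inequality by $X'(u)$ gives, for some $c'>0$,

$$f'(s)(f(t)-f(s))\ge-(1-c')(t-s)\qquad(s\le t).$$

Given $\Gamma$ satisfying (17), consider $(\Gamma(s),\rho f(s/\rho))$ in one more dimension. For $t-s$ below a fixed threshold, the left side of (17) for $\Gamma$ is at least $(1-c'/2)(t-s)$, which dominates the new term. Above that threshold, the new term is $O(\rho)$. Hence, for small $\rho$, the new curve satisfies (17) after reparametrization by arc length.

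As $\rho\to0$, its endpoints tend to the old ones, and its length tends to at least $L/(\frac12+\epsilon)$. Starting from a segment and repeating this $D-1$ times, with $\epsilon$ small, gives the required curve. Scale and translate it so that $\Gamma(0)=\theta_0$ and $\|\Gamma(L)-\theta_0\|=\sigma_0$.

We now force the algorithm to follow $\Gamma$. Let $h=L/M$, $z_k=\Gamma(kh)$, $v_k=\Gamma'(kh)$, and $r=L/(2c)$. The datum $x=(\gamma/r)\bar v_k$, $d=x^Tz_k+\gamma$ has constraint set

$$\{\theta:|v_k^H(\theta-z_k)|^2\le2r\langle v_k,\theta-z_k\rangle\}.$$

By (17), this set contains $z_k,\dots,z_M$.

For $k=1,\dots,M$, repeat the $k$th datum until the estimate, denoted $y_k$, satisfies $\langle v_k,y_k-z_k\rangle\ge-h$. This takes finitely many samples, because otherwise $\limsup|\delta_n|>\gamma$. Repeat the last datum thereafter, and take the presented data as the model space. Then $z_M\in\Theta$.

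Put $y_0=z_0$. Monotonicity gives $\|y_k-z_k\|\le\|y_{k-1}-z_k\|$. Applied to $z_M$, it also gives $\|y_k-z_k\|\le2L$. Let $\omega$ be the modulus of continuity of $\Gamma'$. Since $\|z_k-z_{k-1}-hv_{k-1}\|\le h\,\omega(h)$,

$$\|y_k-z_k\|^2\le\|y_{k-1}-z_{k-1}\|^2+3h^2+4Lh\,\omega(h).$$

Summing shows that $\max_k\|y_k-z_k\|\to0$ as $M\to\infty$. By lower semicontinuity of length, the polygon through the $y_k$ is longer than $\lambda\sigma_0$ for large $M$. Its length is at most $\sum s_n$. ∎

## V. CONCLUSION

The asymptotic cessation of updates in [1] was strengthened to a finite bound on their sum. The bound holds for every data sequence with a nonempty feasibility set, keeps the parameter error monotone, and implies convergence of the estimate. It requires $O(D^2)$ stored half-spaces, and at least $D-1$ are necessary for projection rules with two or more taps. With a larger finite memory, the total movement has the optimal order $2^{\Theta(D)}$.

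The algorithms are not of linear complexity at updating instants, and their worst-case constants are large. This letter does not determine whether $O(D)$ half-spaces suffice, or whether polynomial memory permits a constant of order $2^{O(D)}$.
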